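# Three Variables for Multiplication: A Lower Bound for Cyclic Equational Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CycleQ system of Jones, Ong and Ramsay proves that addition is commutative without being given a lemma. We show that it cannot do the same for multiplication. Over the usual program for addition and multiplication, every cyclic proof of $x\cdot y=y\cdot x$ with natural-number variables has a vertex with three variables in scope, and three suffice. The bound survives the addition of arbitrary quantifier-free reasoning, including conditional lemmas. It holds for every global correctness condition, decidable or not, which ensures that descent through the proof terminates on natural numbers. The argument combines a model in which a subring of polynomials is doubled with a rigidity property of polynomial maps of the plane. We also show that, among the commutative semiring laws, lemma-free CycleQ proves exactly the linear ones.

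## 1 Introduction

When an inductive theorem prover fails, it is seldom clear what should be changed. The search may have stopped too early, the logic may be too weak, the check on circular arguments may be too strict, or a lemma may be missing. A failed benchmark does not distinguish these explanations.

The question is particularly hard for cyclic proofs, which often manage without lemmas that look indispensable. Jones, Ong and Ramsay [10] introduced CycleQ, in which any equation of a proof may be used to rewrite any other. Their leading example is the commutativity of addition, which CycleQ proves unaided and which had defeated the earlier Cyclist prover [2]. They attribute their remaining benchmark failures to the absence of conditional equations and lemma discovery.

In this paper, we show that the commutativity of multiplication is beyond such a search, and that the missing resource is a third variable.

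### 1.1 From Addition to Multiplication

Splitting both variables in $x\cdot y\doteq y\cdot x$, and rewriting with the goal at smaller arguments, leads to

$$x+(y+x\cdot y)\doteq y+(x+x\cdot y).$$

The textbook proof now generalises $x\cdot y$ to a fresh variable. One might hope to avoid this step through a more intricate system of cycles, a conditional lemma about $x$ and $y$, or a stronger order on traces. We prove that these improvements fail even in combination.

To cover all of them at once, we use a calculus much more generous than CycleQ. Its vertices carry arbitrary quantifier-free formulas, and one step may draw any first-order consequence from instances of its premises. In place of a trace condition, we ask only that the proof terminate when read as a recursive program.

### 1.2 Countermodels for Cyclic Proofs

The classical way to show that three variables are needed is to refute the goal in an algebra whose two-generated subalgebras satisfy every valid law [4]. No such algebra exists here, because the goal itself has two variables.

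We instead construct a model in which valid formulas fail only at exceptional pairs. Most of its elements are polynomials in $a$ and $b$, but it has two copies of $ab$, associated with the two ends of a hyperbola $ab=\text{constant}$. A counterexample in this model generates an infinite path of counterexamples through any proposed proof. Termination forces a cycle on that path to decrease a variable by a constant. An algebraic argument shows that no cycle of exceptional pairs can do so.

**Contributions.** Our results concern the program for $+$ and $\cdot$ given in Section 2.

- We prove that no terminating quantifier-free cyclic proof with at most two variables in each environment establishes $x\cdot y\doteq y\cdot x$. This holds even if every valid quantifier-free formula in one variable is an axiom. Three variables suffice in CycleQ itself.
- We prove the corresponding bound for explicit induction on Boolean combinations of equations with one parameter.
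- We show that a commutative semiring law has a terminating lemma-free CycleQ proof exactly when it is linear.

**Outline.** Section 2 fixes notation, and Section 3 defines the calculus and relates it to CycleQ. Section 4 constructs the model, from which Section 5 derives the lower bound. Section 6 treats the other semiring laws, and Section 7 discusses related work. The proofs are in the appendices.

## 2 Preliminaries

Throughout, $R$ is the program

$$0+y\to y,\qquad Sx+y\to S(x+y),\qquad 0\cdot y\to0,\qquad Sx\cdot y\to y+x\cdot y.$$

**Terms** are built from $0,S,+,\cdot$ and variables ranging over natural numbers. Each term denotes a polynomial with coefficients in $\mathbb N$. A **formula** is a Boolean combination of atoms $M\doteq N$ and $M\le N$, where equations are unordered. It is **valid** if it holds in $\mathbb N$ under every assignment. The two sides of a valid equation denote the same polynomial.

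The background theory $\mathsf{Ax}$ consists of the universal closures of:

- the four rules of $R$, read as equations;
- all valid formulas with at most one variable;
- all valid formulas with two variables and no multiplication.

A **structure** interprets the symbols in use. We always require $S$ to be a bijection from the carrier onto its non-zero elements.

For indeterminates $X_1,\dots,X_n$, let

$$E(X_1,\dots,X_n)=\bigcup_{k\in\mathbb N}\mathbb N[X_1-k,\dots,X_n-k].$$

Order this set by declaring $u<v$ when the lexicographically leading coefficient of $v-u$ is positive.

**Lemma 2.1.** *The set $E=E(X_1,\dots,X_n)$ is a semiring whose constants are $\mathbb N$. A non-constant $u\in E$ has positive leading coefficient, tends to infinity as all its arguments do, and satisfies $u-1\in E$. Every valid formula holds in $E$.*

We use one result from the literature, due to Gordan and Noether [14, §1.2].

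**Fact 2.2.** *A subfield of $\mathbb Q(x,y)$ that has transcendence degree one and contains a non-constant polynomial is $\mathbb Q(f)$ for some $f\in\mathbb Q[x,y]$.*

Bézout's identity gives $\mathbb Q(f)\cap\mathbb Q[x,y]=\mathbb Q[f]$. Hence, for non-constant $h$, the polynomials algebraic over $\mathbb Q(h)$ form a ring $\mathbb Q[f]$. Below, *dependent* and *independent* refer to algebraic dependence over $\mathbb Q$.

## 3 Terminating Preproofs

**Definition 3.1.** A **preproof** has finitely many vertices. Each vertex $v$ has a finite environment of variables $\Gamma_v$, a formula $e(v)$ over $\Gamma_v$, and one of two justifications.

- (Infer) There are premises $v_1,\dots,v_m$, with $m\ge0$, and substitutions $\theta_i$ from $\Gamma_{v_i}$ to terms over $\Gamma_v$, such that $\mathsf{Ax}$ entails
$$e(v_1)\theta_1\wedge\dots\wedge e(v_m)\theta_m\to e(v).$$
- (Case) For some $x\in\Gamma_v$, the premises carry $e(v)[0/x]$ and $e(v)[Sx'/x]$. The first environment omits $x$, and the second replaces it by a fresh $x'$.

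Any vertex may serve as a premise. The **width** is $\max_v|\Gamma_v|$. A preproof *of* $\varphi$ has a root that carries $\varphi$ and whose environment consists of the variables of $\varphi$.

**Remark 3.2 (CycleQ).** A **CycleQ preproof** carries only equations. It uses (Case), reflexivity, reduction by $R$, the inference of $SM\doteq SN$ from $M\doteq N$, and

$$\frac{M\doteq N\qquad C[N\theta]\doteq L}{C[M\theta]\doteq L}\ (\text{Subst}).$$

The left premise of (Subst) is its *lemma*. Every rule except (Case) is an instance of (Infer). A lemma carries the substitution $\theta$, and all other premises of these rules keep the environment and carry the identity. The rule (Infer) also covers conditional rewriting, cuts on quantifier-free formulas, and the injectivity and disjointness of constructors.

**Definition 3.3.** A **state** over a structure is a vertex $v$ with an assignment $\alpha$ to $\Gamma_v$. It is **false** if $\alpha$ falsifies $e(v)$.

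At (Infer), a state may step to any premise $v_i$, assigning to each variable $z$ the value of $z\theta_i$ under $\alpha$. At (Case), it steps to the premise selected by $\alpha(x)$, keeping the other values and, in the successor case, assigning the predecessor to $x'$. A **run** is a sequence of steps.

A preproof is **terminating** if it has no infinite run over $\mathbb N$.

These steps are the preceding instances of [10], with terms replaced by their values. Local soundness takes its usual form.

**Lemma 3.4.** *Over a structure satisfying $\mathsf{Ax}$, every false state steps to a false state. For a CycleQ preproof, it suffices that the structure satisfy $R$. In particular, every formula of a terminating preproof is valid.*

We recall the global condition of [10]. Given an order $\preceq$ on terms, a **trace** along a path is a sequence of terms $M_i$ over the successive environments. Across an edge with substitution $\theta$, it satisfies $M_{i+1}\theta\preceq M_i$. Across (Case), it satisfies $M_{i+1}\preceq M_i[0/x]$ or $M_{i+1}\preceq M_i[Sx'/x]$, according to the branch. A preproof is a **$\preceq$-proof** if every infinite path has a suffix with a trace in which infinitely many of these inequalities are strict.

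**Lemma 3.5.** *Every $\preceq$-proof is terminating if either*

1. *$\preceq$ is the subterm order, or*
2. *$\prec$ is well-founded and stable under substitution, and $M\to_RN$ implies $N\prec M$.*

The first case includes the size-change check [11] implemented in CycleQ. The second includes the orders through which CycleQ simulates rewriting induction, with reduction orders closed under contexts as usual.

**Remark 3.6 (Compatibility with evaluation).** Soundness is stated in [10] for all stable well-founded orders, but some restriction is necessary. Take the order whose strict pairs are exactly $0+SM\prec SM$. Apply (Case) to the invalid goal $x\doteq0$, rewrite $Sx'\doteq0$ to $0+Sx'\doteq0$, and use the root as a lemma with $x\mapsto0+Sx'$. The trace $x,Sx',Sx',x,\dots$ decreases on every circuit. Lemma 3.5 excludes this order and covers both applications made in [10].

**Example 3.7 (Three variables suffice).** Consider the equations

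1. $x+Sy\doteq S(x+y)$;
2. $x+(y+z)\doteq y+(x+z)$;
3. $x\cdot0\doteq0$;
4. $x\cdot Sy\doteq x+x\cdot y$;
5. $x\cdot y\doteq y\cdot x$.

Each is proved by (Case) on $x$, reduction, and substitution using its own instance at $x'$. In addition, (2) uses (1), (4) uses (2), and (5) uses (3) and (4). An infinite path eventually stays in the cycle of one equation, where $x$ decreases. This is a CycleQ proof of width three with variable traces.

## 4 The Doubled Model

Let $a,b$ be indeterminates, and put

$$P=E(a,b),\qquad t=ab,\qquad T=\mathbb Q[t],\qquad B=\mathbb Q[a,t].$$

On a hyperbola $ab=\text{constant}$, the elements of $T$ are constant. The elements of $B$ remain bounded at the end where $a\to0$ and $b\to\infty$.

**Lemma 4.1.** *Let $f\in T[X]$ have positive degree and let $u\in\mathbb Q[a,b]$. If $f(u)\in B$, then $u\in B$. If $f(u)\in T$, then $u\in T$. In particular, every $u\notin T$ is transcendental over $\mathbb Q(t)$.*

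We replace $t$ by two independent copies $s$ and $s'$. Let $D=E(s,s')$ and

$$A=(P\setminus T)\sqcup D.$$

Define $\pi:A\to P$ to be the identity on $P\setminus T$ and the substitution $s,s'\mapsto t$ on $D$. By Lemma 2.1, it sends non-constants to non-constants.

If $r(t)\in P$, then $r$ is zero or an integer polynomial with positive leading coefficient. Hence $r(X+k)\in\mathbb N[X]$ for large $k$, and both $r(s)$ and $r(s')$ lie in $D$.

**Definition 4.2.** The structure $\mathcal A$ has carrier $A$, with $Su=u+1$. On two elements of $D$, the operations and order are those of $D$.

For any other pair $u,v$, put $u\le v$ exactly when $\pi u\le\pi v$. For $*\in\{+,\cdot\}$, compute $w=\pi u*\pi v$ in $P$ and set

$$u*^{\mathcal A}v=\begin{cases}w&\text{if }w\notin T,\\ r(s')&\text{if }w=r(t)\text{ and }\pi v\in B,\\ r(s)&\text{if }w=r(t)\text{ and }\pi v\notin B.\end{cases}$$

The map $\pi$ commutes with all the operations. Multiplication is not commutative, since

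$$a\cdot^{\mathcal A}b=s\ne s'=b\cdot^{\mathcal A}a.$$

The next definition isolates the pairs at which a formula can detect the doubling.

**Definition 4.3.** A pair $(p,q)$ is **critical** for a formula $\varphi(x,y)$ if $p,q\in P\setminus T$, they do not both lie in $B$, and two subterms of $\varphi$ denote polynomials $g,h$ with

$$g(p,q)\in B\setminus T,\qquad h(p,q)\in T\setminus\mathbb Q.$$

These values are computed in $P$. We call $h$ a **witness**.

By Lemma 4.1, $g(p,q)$ and $h(p,q)$ are independent. Therefore the components of a critical pair are independent too.

**Lemma 4.4.** *Suppose $(p,q)\in A^2$ is not critical for $\varphi$. If $p,q\in D$, each atom of $\varphi$ has the same truth value at $(p,q)$ in $\mathcal A$ and in $D$. Otherwise, its truth value at $(p,q)$ in $\mathcal A$ is its truth value at $(\pi p,\pi q)$ in $P$. Hence a valid formula $\varphi(x,y)$ can fail in $\mathcal A$ only at critical pairs.*

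**Lemma 4.5.** *$\mathcal A$ satisfies $\mathsf{Ax}$.*

## 5 Cycles with Two Variables

A cycle that keeps two variables and always takes the successor branch acts on their values by a polynomial map $\Theta=(F,G)$. Say that $\Theta$ **decrements** if $F=x-k$ or $G=y-k$ for some integer $k\ge1$.

The first lemma shows that termination requires such a decrement, whatever order is used to certify it.

**Lemma 5.1.** *Let $\Theta=(F,G)$, where $F,G\in E(x,y)$ are independent. Suppose neither $\Theta$ nor $\Theta^2$ decrements. Then there is an integer $c$ such that, for all large $K$, the map $\Theta$ sends*

$$\Omega_K=\{(m,n)\in\mathbb Z^2: m\ge K+c,\ n\ge K\}$$

*into itself.*

A cycle of critical pairs must also carry level curves of a witness into level curves of that witness. For a map that decrements, this is a severe restriction.

**Lemma 5.2.** *Let $\Theta=(x-k,G)$, where $k\ne0$ and $G\in\mathbb Q[x,y]\setminus\mathbb Q[x]$. Let $h\in\mathbb Q[x,y]$ be non-constant, and suppose $h$ and $h\circ\Theta$ are dependent. Then there are polynomials $f_0,z$ with $\mathbb Q[x,y]=\mathbb Q[f_0,z]$ and $h\in\mathbb Q[f_0]$.*

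The level curves of $h$ are thus unions of lines in suitable coordinates. A complex line has only one end, whereas a critical pair needs two.

**Lemma 5.3 (Rigidity).** *Let $h$ be a witness for a critical pair. If a polynomial map $\Theta$ has independent components and decrements, then $h$ and $h\circ\Theta$ are independent.*

Combining Lemmas 5.1 and 5.3 gives our main result.

**Theorem 5.4.** *Every formula in a terminating preproof of width at most two holds in $\mathcal A$ under every assignment. Consequently, the least width of a terminating preproof of $x\cdot y\doteq y\cdot x$ is three.*

In particular, no collection of lemmas that are themselves proved with two variables can make the goal provable with two variables, whether those lemmas are conditional or not.

### 5.1 Explicit Induction

The same model limits explicit induction. Here only the induction formulas are restricted, and the surrounding first-order reasoning may use any number of variables.

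**Theorem 5.5.** *The commutativity of multiplication does not follow from $\mathsf{Ax}$, the axiom $\forall x\,(x\doteq0\vee\exists y\,x\doteq Sy)$, and the axioms*

$$\forall y\,\big(\varphi(0,y)\wedge\forall x\,(\varphi(x,y)\to\varphi(Sx,y))\to\forall x\,\varphi(x,y)\big)$$

*for all Boolean combinations $\varphi$ of equations in $x$ and $y$.*

By Example 3.7, two parameters suffice.

## 6 Lemma-Free Proofs

When no lemmas are supplied, CycleQ chooses the lemma of each substitution from the goals it has already generated.

**Definition 6.1.** A CycleQ preproof is **lemma-free** if every vertex is reachable from the root without following an edge to a lemma premise.

This places no restriction on the search strategy or on the direction of substitution. Environments never grow along the permitted edges, so Theorem 5.4 excludes a terminating lemma-free preproof of $x\cdot y\doteq y\cdot x$.

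The other non-linear semiring laws already have three variables and need a separate argument. Every vertex of a lemma-free proof denotes a shifted instance of the polynomial at the root. This lets us use a simpler model, in which only finitely many states are false.

**Theorem 6.2.** *None of the following has a terminating lemma-free CycleQ preproof:*

$$x\cdot y\doteq y\cdot x,\qquad (x\cdot y)\cdot z\doteq x\cdot(y\cdot z),$$
$$(x+y)\cdot z\doteq x\cdot z+y\cdot z,\qquad z\cdot(x+y)\doteq z\cdot x+z\cdot y.$$

*The remaining commutative semiring laws have lemma-free proofs with variable traces. These are the associativity and commutativity of addition, the unit laws, and the annihilation laws.*

### 6.1 Limitations

The bounds concern the signature $0,S,+,\cdot,\le$. They do not cover further function symbols, such as pairing and projections, or cyclic proofs whose vertices contain quantifiers. For the laws with three variables, Theorem 6.2 covers only lemma-free equational proofs. Finally, every valid one-variable equation holds in $\mathcal A$. We leave open whether $x\cdot Sx\doteq Sx\cdot x$ has a CycleQ proof of width two.

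## 7 Related Work and Conclusion

Countermodels for quantifier-free induction go back to Shoenfield [17] and Shepherdson [16], and our use of polynomials as non-standard numbers follows that tradition. Hetzl and Wong [9] applied model-theoretic methods to inductive theorem proving, and Hetzl and Vierling obtained unprovability results for clause set cycles [6] and saturation provers [7]. Their analysis of clause set cycles is the closest precedent for ours. It concerns parameter-free existential induction, and its main independence result is in linear arithmetic.

Hetzl and Weiser [8] compare fragments of open induction by the connectives they allow. Even their weakest fragment, induction on atoms, proves the commutative semiring laws, so bounds of that kind cannot explain the failures studied here. We know of no earlier lower bound for the commutativity of multiplication that permits arbitrary two-variable cuts.

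For cyclic proofs, Oda, Brotherston and Tatsuta [12] refuted cut elimination in first-order logic with inductive definitions. Saotome, Nakazawa and Kimura [13] showed that restricting cuts loses theorems about symbolic heaps. Those results fix a trace condition, whereas ours requires only termination.

Other work compares cyclic proofs with explicit induction. Berardi and Tatsuta [1] separated the two, so Theorem 5.4 cannot simply be inferred from Theorem 5.5. Translations into induction have been given for arithmetic [3], for equational primitive recursive arithmetic [15], and for abstract cyclic systems [5]. They do not provide the two-variable equational induction formulas that such an inference would need.

Counting variables through small subalgebras is an idea of Diamond and McKinsey [4], and splitting elements of a free algebra is a familiar device in equational logic. What we add is the doubled model and the rigidity argument, which controls the two-generated subalgebras that must remain incorrect.

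For prover design, the conclusion is that conditional reasoning and stronger termination checks cannot replace generalisation. Already for a four-rule program and one of its most familiar laws, a quantifier-free cyclic prover must introduce a variable that the goal does not contain.

## A Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** The union is increasing, so it is a semiring. Write $u=f(X_1-k,\dots,X_n-k)$, where $f$ has coefficients in $\mathbb N$. The claims about constants, leading coefficients and growth follow at once. If $f$ is non-constant, then $f(X_1+1,\dots,X_n+1)$ has a positive constant term, so $u-1\in E$.

Substituting integers $X_1\gg\dots\gg X_n\gg0$ preserves the signs of any finitely many given polynomials. A counterexample to a formula in $E$ would therefore give one in $\mathbb N$. ∎

**Proof of Lemma 3.4.** At (Case), the selected premise has the same truth value as the conclusion. At (Infer), the displayed implication holds, so a false conclusion has a false instantiated premise. For the CycleQ rules, that implication follows from $R$ and the laws of equality. An invalid formula therefore starts an infinite run over $\mathbb N$. ∎

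**Proof of Lemma 3.5.** Suppose $(v_i,\alpha_i)$ is an infinite run, and identify numbers with numerals. Pass to a suffix with a trace $(M_i)$ that is strict infinitely often. We show that eventually $M_{i+1}\alpha_{i+1}\preceq M_i\alpha_i$, strictly wherever the trace is strict. This contradicts well-foundedness.

At (Case), the inequality follows from stability. At an edge with substitution $\theta$,

$$M_{i+1}\theta\alpha_i\preceq M_i\alpha_i\qquad\text{and}\qquad M_{i+1}\theta\alpha_i\to_R^*M_{i+1}\alpha_{i+1}.$$

This settles case 2.

In case 1, the number of occurrences of $+$ and $\cdot$ in $M_i$ never increases, so it is eventually constant. From then on, $\theta$ sends the variables of $M_{i+1}$ to terms without either symbol. Hence $M_{i+1}\theta\alpha_i=M_{i+1}\alpha_{i+1}$. ∎

## B Proofs for Section 4

**Proof of Lemma 4.1.** Give $a^ib^j$ the weight $i-j$. Then $T$ is spanned by the monomials of weight zero, and $B$ by those of non-negative weight.

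If the least weight occurring in $u$ is $m<0$, then $f(u)$ has a non-zero component of weight $m\deg f$, because only the leading term of $f$ contributes to it. This proves the first claim. The same argument applies to a positive greatest weight, which gives the second. For the last, clear denominators in an algebraic relation and note that $0\in T$. ∎

**Proof of Lemma 4.4.** There are four cases.

*Both elements lie in $D$.* Then the claim holds because $D$ is a substructure.

*Exactly one lies in $D$.* Say $p\in D$, and consider

$$C=\mathbb N[p]\ \cup\ \{f(q): f\in\mathbb N[\pi p][X],\ \deg f\ge1\}.$$

The second set lies in $P\setminus T$ by Lemma 4.1. A sum or product in $C$ with an argument in that set belongs to it again or is zero, since coefficients cannot cancel. So $C$ is a substructure containing $p$ and $q$.

The elements $p$ and $\pi p$ are either the same number or both non-constant with positive leading coefficient. Hence $\pi$ is an order embedding on $\mathbb N[p]$, with image in $T$. It fixes the second set, and comparisons involving that set are defined through $\pi$. Thus $\pi$ embeds $C$ in $P$.

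*Both lie in $(P\cap B)\setminus T$.* Map $P\cap B$ into $A$ by sending $r(t)$ to $r(s')$ and fixing everything else. By Definition 4.2, this is an embedding, and it fixes $p$ and $q$.

*Both lie in $P\setminus T$, but not both in $B$.* Let $\iota:P\to A$ send $r(t)$ to $r(s)$ and fix everything else. It is an injective order embedding and preserves $0$ and $S$. It commutes with an operation $u*v$ unless $u,v$ are not both in $T$, $v\in B$, and $u*v\in T\setminus\mathbb Q$.

In that exceptional case, $v\notin T$. Otherwise $u\notin T$, and Lemma 4.1 would make $u*v$ either zero or outside $T$. An exceptional subterm of $\varphi$ would therefore make $(p,q)$ critical. By induction, the value of each subterm in $\mathcal A$ is the image under $\iota$ of its value in $P$.

The final assertion follows from Lemma 2.1. ∎

**Proof of Lemma 4.5.** No pair $(p,0)$ is critical, so valid formulas with at most one variable hold.

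In a formula without multiplication, the polynomials $g,h$ of Definition 4.3 would be independent and affine. Then $x,y$ would be rational affine combinations of $g,h$, forcing $p,q\in B$. Such a formula therefore has no critical pair.

Only $Sx\cdot y\doteq y+x\cdot y$ remains. It holds in $D$, so take $u,v$ not both in $D$. Both sides have the same image $w$ under $\pi$, and hence agree unless $w\in T\setminus\mathbb Q$.

In that case $v\notin D$ by Lemma 4.1. The left side uses $s'$ exactly when $v\in B$. The right side uses $s'$ exactly when $\pi(u\cdot^{\mathcal A}v)=w-v\in B$. These conditions agree because $w\in B$. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** Call a variable plus an integer a *shift*. If a non-constant $H\in\mathbb N[x-j,y-j]$ is not a shift, then it has a monomial of degree at least two, or its linear coefficients sum to at least two. For any fixed $c$ and large $K$, it follows that on $\Omega_K$

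$$H\ge2(K-|c|-j)\ge K+|c|.$$

So only components that are shifts need attention.

- Suppose $F=y+c$, and use this $c$. Then $F\ge K+c$ on $\Omega_K$. If $G$ is a shift, independence gives $G=x+c'$. Then $\Theta^2=(x+c+c',\,y+c+c')$, so $c+c'\ge0$ and $G\ge K$.
- Suppose $G=x-c$ and the previous case does not apply. Use this $c$. Then $G\ge K$, and $F$ is not a shift.
- Otherwise take $c=0$. A component that is a shift is its own variable plus a non-negative integer. ∎

**Proof of Lemma 5.2.** By Fact 2.2, the polynomials algebraic over $\mathbb Q(h)$ form a ring $\mathbb Q[f]$. Write $h=\rho(f)$. Since $\rho(f\circ\Theta)=h\circ\Theta$ is algebraic over $\mathbb Q(h)$, so is $f\circ\Theta$. Thus

$$f\circ\Theta=r(f)\tag{1}$$

for some $r\in\mathbb Q[X]$. It suffices to find coordinates $f_0,z$ with $f\in\mathbb Q[f_0]$. If $f\in\mathbb Q[x]$, we are done. Otherwise let $n=\deg_yf\ge1$ and $d=\deg_yG\ge1$. By (1), $\deg r=d$.

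*Normalisation.* Let $c(x)$ and $\gamma(x)$ be the leading coefficients of $f$ and $G$ in $y$. Equation (1) gives

$$c(x-k)\,\gamma(x)^n=\lambda\,c(x)^d$$

for a constant $\lambda\ne0$. The complex roots of $c$ are therefore closed under adding $k$, so there are none. Hence $c$ and $\gamma$ are constant.

Scale $f$ to be monic, and change the coordinate $y$ by adding a polynomial in $x$, so that

$$f=y^n+\sum_{i\le n-2}c_i(x)\,y^i.$$

In these coordinates, $\Theta$ keeps its form, with the same $d$ and $\gamma$. If $f_x=0$, we are done. Assume $f_x\ne0$, so that $n\ge2$.

*The degree $d$ is one.* Differentiating (1) gives

$$f_x\circ\Theta+(f_y\circ\Theta)\,G_x=r'(f)\,f_x,\qquad (f_y\circ\Theta)\,G_y=r'(f)\,f_y.$$

Dividing the first equation by the second, we find that $W=f_x/f_y$ satisfies

$$W\circ\Theta=G_yW-G_x.\tag{2}$$

Write $W=U/V$ with $U,V$ coprime in $\mathbb Q(x)[y]$. Since $f_x\ne0$ and $\deg_yf_x<\deg_yf_y$, we have $\deg_yV\ge1$.

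Composition with $\Theta$ is an endomorphism of $\mathbb Q(x)[y]$, so Bézout's identity shows that $U\circ\Theta$ and $V\circ\Theta$ are coprime. By (2), $V\circ\Theta$ divides $V$. Thus $d\deg_yV\le\deg_yV$, and $d=1$.

*The linear case.* Now $G=\gamma y+\psi(x)$ and $r(X)=\gamma^nX+r_0$. Comparing coefficients of $y^{n-1}$ in (1) gives $\psi=0$. Comparing the remaining coefficients, and differentiating the one of $y^0$, gives

$$c_i(x-k)=\gamma^{n-i}c_i(x)\quad(i\ge1),\qquad c_0'(x-k)=\gamma^nc_0'(x).$$

The argument about roots shows that all these polynomials are constant. So $f=\mu x+H(y)$, with $\mu\ne0$ because $f_x\ne0$. Therefore $\mathbb Q[x,y]=\mathbb Q[f,y]$. ∎

**Proof of Lemma 5.3.** Let $p,q,g,h$ be as in Definition 4.3. Exchanging the variables if necessary, assume $\Theta=(x-k,G)$. Independence gives $G\notin\mathbb Q[x]$.

Suppose $h$ and $h\circ\Theta$ are dependent, and take $f_0,z$ from Lemma 5.2. As $h(p,q)\in T$, Lemma 4.1 gives $f_0(p,q)\in T$. Consequently $p$, $q$ and $g(p,q)$ are polynomials over $T$ in $u=z(p,q)$.

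The polynomial expressing $g(p,q)$ has positive degree, because $g(p,q)\notin T$. Since $g(p,q)\in B$, Lemma 4.1 gives $u\in B$. Then $p,q\in B$, contrary to criticality. ∎

**Proof of Theorem 5.4.** Suppose some state over $\mathcal A$ is false. By Lemmas 3.4 and 4.5, it starts an infinite run of false states. Every formula of the preproof is valid, so every state of this run has exactly two variables. Fix an order on each environment. By Lemma 4.4, the values at step $i$ form a critical pair $(p_i,q_i)$.

These values lie in $P\setminus T$. Every (Case) step therefore takes the successor branch and subtracts one from a component, possibly exchanging the two. Since $\pi$ commutes with the operations and fixes these values, every (Infer) step applies a pair of polynomials from $\mathbb N[x,y]$.

There are finitely many vertices and subterms. Choose $m<n$ at which the run has the same vertex and the same witness $h$. For $m\le i\le n$, let $\Theta_i$ be the composite of the steps from $m$ to $i$, so that

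$$\Theta_i(p_m,q_m)=(p_i,q_i).$$

Its components are independent, because $p_i,q_i$ are. In particular they are non-constant, so by induction and Lemma 2.1 they lie in $E(x,y)$. Put $\Theta=\Theta_n$.

Both $h(p_m,q_m)$ and $(h\circ\Theta)(p_m,q_m)=h(p_n,q_n)$ lie in $\mathbb Q[t]$, so they are dependent. Since $p_m,q_m$ are independent, $h$ and $h\circ\Theta$ are dependent. Composing their relation with $\Theta$ shows that $h\circ\Theta$ and $h\circ\Theta^2$ are dependent. As $h\circ\Theta$ is non-constant, $h$ and $h\circ\Theta^2$ are dependent too.

Both $\Theta$ and $\Theta^2$ have independent components, so by Lemma 5.3 neither decrements. Apply Lemma 5.1, taking $K$ large enough that every component of every $\Theta_i$ is positive on $\Omega_K$. From any point of $\Omega_K$, a run over $\mathbb N$ can follow the steps from $m$ to $n$ and return to the same vertex with values in $\Omega_K$. Repeating this gives an infinite run, contrary to termination.

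Commutativity fails in $\mathcal A$, so its preproofs need width at least three to terminate. Example 3.7 and Lemma 3.5 give the upper bound. ∎

**Proof of Theorem 5.5.** It remains only to check the induction axioms in $\mathcal A$. Fix $\varphi$ and $q\in A$. Consider either the sequence $p_n=n$, or a sequence $p_n=p-n$ with $p\in A\setminus\mathbb N$.

For each $h$, at most one pair $(p_n,q)$ is critical with witness $h$. Two such pairs would make $h(x,y)$ and $h(x-k,y)$ dependent for some $k\ge1$, as in the preceding proof, contradicting Lemma 5.3. So Lemma 4.4 applies for all large $n$.

Let $\delta(x,y)$ be the difference of the polynomials in an atom of $\varphi$. A non-zero polynomial over a domain has finitely many roots. Hence, for large $n$, the atom holds at $(p_n,q)$ exactly when $\delta(X,\pi q)$ is the zero polynomial. When the atom is evaluated in $D$, this uses that $\delta(X,q)=0$ if and only if $\delta(X,\pi q)=0$, which holds because $q$ and $\pi q$ are equal numbers or are both transcendental.

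The eventual truth value of $\varphi(p_n,q)$ is therefore the same for all these sequences. If the base case and induction step hold, then $\varphi(n,q)$ holds for all $n\in\mathbb N$. For any other $p$, it follows that $\varphi(p-n,q)$ holds for some $n$, and $n$ applications of the step give $\varphi(p,q)$. ∎

## D Proofs for Section 6

**Proof of Theorem 6.2.** The commutativity of addition has a lemma-free proof in [10]. Each other linear law needs only reduction and at most one case split on its leftmost variable, with the split equation used as the lemma in the successor branch.

The commutativity of multiplication is covered by Theorem 5.4. For associativity, put $\Phi=xyz$ and $w=c$. For either distributive law, put $\Phi=(x+y)z$ and $w=ac$. Work in $E(a,b,c)$, let $\tau=\Phi(a,b,c)$, and write $u\sim v$ when $u-v\in\mathbb Z$.

For $n\ne0$, the polynomial $\tau+n$ is irreducible in $\mathbb Z[a,b,c]$, being linear in $c$ with coprime coefficients. So if a product in $E(a,b,c)$ is $\sim\tau$, then either all factors but one are $1$, or the product equals $\tau$ and has at least two non-constant factors.

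*The model.* Let $\mathcal M$ consist of $E(a,b,c)$ together with a marked copy of every $u\sim\tau$. Successor preserves marks. Sums and products are computed ignoring marks. The result is marked exactly when it is $\sim\tau$ and one of the following holds:

- an argument is marked;
- the operation is a sum with an argument $\sim w$;
- the operation is a product whose second argument is $\sim w$.

The first three rules of $R$ hold directly. For $Su\cdot v=v+u\cdot v$, only values $\sim\tau$ matter. If $u=0$, both sides have the mark of $v$, and if $v=1$, both have the mark of $u$. Otherwise $u+1$ and $v$ are non-constant proper factors of $\tau$, so $u$, $v$ and $uv=\tau-v$ are unmarked. Moreover $\tau-v\not\sim w$, because $\deg v<\deg\tau=\deg(\tau-w)$. Both sides are then marked exactly when $v\sim w$. Thus $\mathcal M$ satisfies $R$.

The goal is false at $(a,b,c)$. For associativity, only $(a\cdot b)\cdot c$ is marked. For distributivity, only the expanded side is marked.

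*The vertices.* Suppose there is a terminating lemma-free preproof. All its equations are valid, so reduction and substitution preserve the polynomial of a goal. Each vertex therefore denotes

$$\Phi(\xi_1,\xi_2,\xi_3)-n,$$

where $n\in\mathbb N$ and each $\xi_i$ is a number or a variable plus a number. Every variable of the environment occurs in exactly one $\xi_i$.

*There are finitely many false states.* In a false state, let $\eta_i$ be the value of $\xi_i$, ignoring marks. The two sides differ only in their marks, so $\Phi(\eta_1,\eta_2,\eta_3)\sim\tau$.

Suppose all factors of this product but one are $1$. After replacing variables that have constant values by numerals, both sides denote $X+m$ or $X+Y+m$, where the remaining variables have non-constant values. By induction on terms, a term denoting $X+m$ has the mark of $X$. Likewise, a term denoting $X+Y+m$ is marked exactly when the value of $X$ or $Y$ is $\sim w$. Indeed, such a term either adds a constant to a smaller such term, multiplies one by $1$, or is the sum of terms denoting $X+m'$ and $Y+m''$. In both cases the two sides agree, a contradiction.

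Hence the product equals $\tau$ and has at least two non-constant factors. For associativity, each $\eta_i$ is a monomial properly dividing $abc$, which leaves finitely many states.

For distributivity, $\{\eta_1+\eta_2,\ \eta_3\}=\{a+b,\ c\}$. Terms of top degree cannot cancel in $E(a,b,c)$, so each $\eta_i$ is affine with non-negative linear coefficients. No variable is marked, but one side is, so some subterm has value $\sim ac$. That value lies outside $\mathbb Z[a+b,c]$, which forces

$$\eta_3=c,\qquad\{\eta_1,\eta_2\}=\{a+i,\ b-i\}$$

for an integer $i$. The variables thus have values $X=a+i-j_1$, $Y=b-i-j_2$ and $Z=c-j_3$, with offsets fixed by the vertex. The subterm denotes $(X-i+j_1)(Z+j_3)$ plus a constant, and its coefficient of $Z$ determines $i$. There are finitely many subterms, and hence finitely many false states.

*Conclusion.* By Lemma 3.4, the root starts an infinite run of false states over $\mathcal M$. Forget the marks and set $a=b=c=K$, with $K$ so large that the finitely many non-constant values in these states become positive. Every step remains a step over $\mathbb N$, contrary to termination. ∎
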